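# EXACT REGULARIZATION OF CONVEX PROGRAMS: A THRESHOLD FORMULA AND LOWER ERROR BOUNDS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Friedlander and Tseng proved that the regularization of a convex program is exact if and only if a selection problem has a Lagrange multiplier. We strengthen the "only if" direction. For any convex program in $\mathbb R^n$ whose selection problem has a nonempty bounded solution set, we show that the exactness threshold, when finite, is attained by a chain of at most $n$ iterated directional derivatives. The chain bounds the regularization error from below for every parameter $\delta$ above the threshold. Suppose further that the data have quadratic remainders at each level of differentiation, as do semidefinite and second-order cone programs with $\ell_1$, Tikhonov, or nuclear-norm regularization. Then an objective error of $o(\delta^{2^n})$ already forces exactness, and this exponent is optimal for the class. For such data and almost every admissible linear tilt of the regularizer, either the regularization is exact or its solutions stay at distance at least $c\delta$ from the original solution set, for small $\delta$. For a semidefinite program with a complementary dual solution and a polyhedral-plus-smooth regularizer, the optimal exponent is $2^{\kappa+1}$, where $\kappa$ is the strict complementarity defect of a selected solution.

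**Key words.** convex program, semidefinite program, exact regularization, Lagrange multiplier, lexicographic derivative, facial reduction, saturation

## 1. Introduction.

A small regularization term can select one solution of a convex program without sacrificing any optimality. When it fails to do so, the regularized solutions may still appear optimal to many digits. We ask how small the error can be without being zero.

Let $f,\phi:\mathbb R^n\to\mathbb R$ be convex, and let $\mathcal C\subseteq\mathbb R^n$ be nonempty, closed, and convex. The original, regularized, and selection problems are

$$(\mathrm P)\qquad \text{minimize}\quad f(x)\quad\text{subject to}\quad x\in\mathcal C,$$

$$(\mathrm P_\delta)\qquad \text{minimize}\quad f(x)+\delta\phi(x)\quad\text{subject to}\quad x\in\mathcal C,$$

$$(\mathrm P^\phi)\qquad \text{minimize}\quad \phi(x)\quad\text{subject to}\quad x\in\mathcal C,\quad f(x)\le p^*.$$

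Their solution sets are $\mathcal S$, $\mathcal S_\delta$, and $\mathcal S^\phi$. The optimal values of (P) and $(\mathrm P^\phi)$ are $p^*$ and $\phi^*$, and $x_\delta$ always denotes a point of $\mathcal S_\delta$. The regularization is *exact* if $\mathcal S_\delta\subseteq\mathcal S$ for all small $\delta>0$.

Building on [15] and [7], Friedlander and Tseng [9, Theorem 2.1] show that exactness is equivalent to the existence of a Lagrange multiplier for $(\mathrm P^\phi)$. More precisely, let $\bar\delta\in[0,\infty]$ be the reciprocal of the least multiplier, with $\bar\delta=0$ if there is none. Then

$$\mathcal S_\delta=\mathcal S^\phi\ \text{ for }0<\delta<\bar\delta,\qquad \mathcal S_\delta\cap\mathcal S=\emptyset\ \text{ for }\delta>\bar\delta. \tag{1.1}$$

There are extensions to nonconvex programs [5] and variational inequalities [4]. For linear programs, González-Sanz and Nutz [10] express the Tikhonov threshold as an extremum over the vertices of a polytope, and Friedlander, Kubal, Plan, and Scott [8] estimate the threshold for random costs.

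In the absence of a multiplier, the general estimates known to us bound the error from above. If $f-p^*$ grows at least like $\operatorname{dist}(\cdot,\mathcal S)^\gamma$ with $\gamma>1$, then $\operatorname{dist}(x_\delta,\mathcal S)=O(\delta^{1/(\gamma-1)})$ [9, Theorem 5.1]. Song, Shi, and Jiang [20] give corresponding bounds for $f$ and $\phi$, together with an instance that attains them. These results allow an inexact regularization to converge arbitrarily fast.

In §2 we replace the second assertion of (1.1) by a lower bound that holds for every instance (Theorem 2.1). For data of *order* 2, a class defined in §2 by quadratic remainders, it gives

$$(\mathrm P^\phi)\text{ has a Lagrange multiplier}\iff f(x_\delta)-p^*=o\big(\delta^{2^n}\big)\ \text{ as }\delta\downarrow0. \tag{1.2}$$

The criterion in [9] needs $f(x_\delta)-p^*$ to vanish. Statement (1.2) is a counterpart of the saturation theorem for linear Tikhonov regularization [11], in which convergence beyond a certain rate occurs only in a trivial case.

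Several ingredients come from earlier work. Iterated directional derivatives are Nesterov's lexicographic derivatives [17]. Our separation argument is a form of facial reduction [2] and conic expansion [14]. Lourenço, Muramatsu, and Tsuchiya [13] use nested directions to approach the cone in weakly infeasible semidefinite programs, and Pataki and Touzov [18] study the repeated squaring that such directions produce. Sturm [21] and Lourenço [12] compose one residual estimate per reduction step to obtain upper error bounds. We compose conjugates of remainders to obtain lower ones.

**1.1. Applications.** We develop two consequences of the main result.

*Linearized selection (§3).* For differentiable $f$ and polyhedral $\mathcal C$, exactness can be tested on a linearization of $(\mathrm P^\phi)$ [7], [9, Theorem 3.2]. We show that such a test is valid for arbitrary $f$ and $\mathcal C$ after almost every linear tilt of $\phi$ that satisfies Assumption 1.1. If $f$ and $\mathcal C$ have order 2, then $\operatorname{dist}(x_\delta,\mathcal S)$ is either eventually zero or at least proportional to $\delta$.

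*Semidefinite programs (§4).* Given a complementary dual solution and a polyhedral-plus-smooth regularizer, we replace $n$ in (1.2) by one plus the strict complementarity defect.

Examples in the appendix show that the exponent in (1.2) and its semidefinite counterpart cannot be lowered.

**1.2. Assumptions.** There is one standing assumption. It is implied by those in [9].

ASSUMPTION 1.1. *The set $\mathcal S^\phi$ is nonempty and bounded.*

It follows that the sets $\mathcal S_\delta$ are nonempty and uniformly bounded for small $\delta>0$. To see this, take a closed ball containing $\mathcal S^\phi$ in its interior. At feasible points of its boundary, $f-p^*$ is nonnegative, and is positive wherever $\phi\le\phi^*$. By compactness, $f-p^*+\delta(\phi-\phi^*)$ is positive at all these points when $\delta$ is small. This convex function vanishes on $\mathcal S^\phi$, so it is also positive at feasible points outside the ball.

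We write $\|\cdot\|$ for the Euclidean norm, $\Pi_{\mathcal D}$ for projection onto $\mathcal D$, $T_{\mathcal D}$ and $N_{\mathcal D}$ for tangent and normal cones, and $h'(u;v)$ for a directional derivative.

## 2. Main results.

One differentiation need not reveal that a regularization is inexact. Consider

$$\mathcal C=\mathbb R^2,\qquad f(x)=\tfrac12x_1^2+\|x\|-x_1,\qquad \phi(x)=|x_2-1|,$$

for which $\mathcal S=\{0\}$. The derivative $f'(0;v)=\|v\|-v_1$ vanishes only along the ray through $e_1$, and $\phi$ does not decrease along that ray. However, the derivative of $f'(0;\cdot)$ at $e_1$ is identically zero. At this second level, the direction $e_2$ decreases $\phi$ at no cost in $f$. The regularization is in fact inexact, with $f(x_\delta)=O(\delta^4)$; see §6.

To formalize this, fix $x^*\in\mathcal S^\phi$ and set

$$f_0=f-p^*,\qquad\phi_0=\phi-\phi^*,\qquad\mathcal C_0=\mathcal C,\qquad d_0=x^*.$$

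Given $d_k\in\mathcal C_k$, define

$$f_{k+1}=f_k'(d_k;\cdot),\qquad \phi_{k+1}=\phi_k'(d_k;\cdot),\qquad \mathcal C_{k+1}=T_{\mathcal C_k}(d_k).$$

For $k\ge1$, the functions $f_k,\phi_k$ are finite and sublinear, and $\mathcal C_k$ is a closed convex cone. A *chain* of length $m\ge1$ at $x^*$ is a sequence of unit vectors $d_k\in\mathcal C_k$, $k=1,\dots,m$, such that

$$f_k(d_k)=\phi_k(d_k)=0\quad\text{for }k<m,\qquad \phi_m(d_m)<0 .$$

Its *ratio* is $f_m(d_m)/|\phi_m(d_m)|$. In the example, $(e_1,e_2)$ is a chain of ratio zero.

For $0\le k<m$, the remainder of the chain at level $k$ is

$$r_k(t)=\sup_{\substack{v\in\mathcal C_{k+1},\ \|v\|\le t\\ y=\Pi_{\mathcal C_k}(d_k+v)}}\max\{f_k(y)-f_{k+1}(v),\ \phi_k(y)-\phi_{k+1}(v)\}\ \ge 0 .$$

We always have $r_k(t)=o(t)$. Indeed, $f_k$ and $\phi_k$ are locally Lipschitz, so their difference quotients converge uniformly over bounded sets of directions. Likewise, $\operatorname{dist}(d_k+tv,\mathcal C_k)/t\to0$ uniformly over bounded sets of $v\in\mathcal C_{k+1}$. Hence the nondecreasing function

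$$\omega_k(s)=\tfrac12\sup_{0\le t\le1}\{st-r_k(t)\}$$

is positive for $s>0$.

We measure the regularization error by

$$\Delta(\delta)=p^*+\delta\phi^*-\inf_{x\in\mathcal C}\{f(x)+\delta\phi(x)\},\qquad\delta\ge0 .$$

This function is nonnegative, convex, and lower semicontinuous, with $\Delta(0)=0$. For $\delta>0$, it vanishes precisely when $1/\delta$ is a Lagrange multiplier for $(\mathrm P^\phi)$. Thus $\Delta(\delta)=0$ if and only if $\delta\le\bar\delta$.

THEOREM 2.1. *Fix any $x^*\in\mathcal S^\phi$.*

(a) *If $\bar\delta=\infty$, there is no chain at $x^*$. Otherwise $\bar\delta$ is the least ratio of a chain at $x^*$, and it is attained by a chain of length at most $n$. In particular, the regularization is exact if and only if no chain has ratio zero.*

(b) *Let $d_1,\dots,d_m$ be a chain of ratio $\bar\delta$, and let $a=|\phi_m(d_m)|$. Then*

$$\Delta(\delta)\ \ge\ (\omega_0\circ\omega_1\circ\cdots\circ\omega_{m-1})\Big(a\,\frac{\delta-\bar\delta}{1+\delta}\Big)\ >\ 0\qquad\text{for all }\delta>\bar\delta .$$

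(c) *If $\delta>\bar\delta$, $x_\delta\in\mathcal S_\delta$, and $\eta\in\partial\phi(\Pi_{\mathcal S}(x_\delta))$, then*

$$\|\eta\|\operatorname{dist}(x_\delta,\mathcal S)\ \ge\ \phi^*-\phi(x_\delta)\ \ge\ \frac{\Delta(\delta)}{\delta-\bar\delta}.$$

*Proof.*

Part (a). Let $\delta\in[0,\bar\delta]$ be finite, so that $f_0+\delta\phi_0\ge0$ on $\mathcal C_0$. If a convex function is nonnegative on $\mathcal C_k$ and vanishes at $d_k$, then its derivative at $d_k$ is nonnegative on $\mathcal C_{k+1}$. By induction,

$$f_k+\delta\phi_k\ge0\ \text{ on }\mathcal C_k\quad\text{whenever } f_j(d_j)=\phi_j(d_j)=0\text{ for all }j<k. \tag{2.1}$$

Every chain therefore has ratio at least $\bar\delta$, and none exists if $\bar\delta=\infty$.

Now suppose that $\bar\delta<\infty$. We construct a chain one vector at a time. Write $\bar f_k=f_k+\bar\delta\phi_k$. Once $d_0,\dots,d_{k-1}$ are chosen, define the nonempty convex set

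$$D_k=\partial\phi_{k-1}(d_{k-1})+\mathbb R_+\partial\bar f_{k-1}(d_{k-1})+N_{\mathcal C_{k-1}}(d_{k-1}).$$

The two subdifferentials have support functions $\phi_k$ and $\bar f_k$ [19, Theorem 23.4], and the normal cone has polar $\mathcal C_k$. Therefore

$$\sup_{w\in D_k}w^Td=\begin{cases}\phi_k(d)&\text{if }d\in\mathcal C_k\text{ and }\bar f_k(d)\le0,\\ +\infty&\text{otherwise.}\end{cases} \tag{2.2}$$

We have $0\notin D_1$. Otherwise $x^*$ would minimize $\phi_0+\mu\bar f_0$ over $\mathcal C$ for some $\mu\ge0$. It also minimizes $\bar f_0$, so it would minimize $\phi_0+(\mu+1)\bar f_0$. This would give $\Delta(\bar\delta+1/(\mu+1))=0$, which is false.

Suppose that $0\notin D_k$. By proper separation [19, Theorem 11.3], there is a unit vector $d_k$ with $w^Td_k\le0$ for all $w\in D_k$, and with strict inequality for some $w\in D_k$. By (2.2),

$$d_k\in\mathcal C_k,\qquad\bar f_k(d_k)\le0,\qquad\phi_k(d_k)\le0.$$

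If $\phi_k(d_k)<0$, we have a chain of ratio at most $\bar\delta$, and we stop.

Otherwise $\phi_k(d_k)=0$, and (2.1) gives $f_k(d_k)=\bar f_k(d_k)=0$. For a finite sublinear function $h$ with $h(d)=0$, we have $\partial h(d)=\partial h(0)\cap d^\perp$. The normal cone to $\mathcal C_k$ at $d_k$ is likewise its polar intersected with $d_k^\perp$. Hence

$$D_{k+1}\subseteq D_k\cap d_k^\perp .$$

Thus $0\notin D_{k+1}$, and the span of $D_{k+1}$ is strictly smaller than that of $D_k$. All these spans have dimension at least one, so the construction stops at some $k\le n$.

Part (b). Put $h_k=(f_k+\delta\phi_k)/(1+\delta)$, and for $1\le k\le m$ define

$$s_k=\max\{-h_k(v)\mid v\in\mathcal C_k,\ \|v\|\le1\}\ \ge0 .$$

Taking $v=d_m$ shows that $s_m\ge a(\delta-\bar\delta)/(1+\delta)$.

Fix $k<m$, and let $v$ attain $s_{k+1}$. For $t\in[0,1]$, put $y=\Pi_{\mathcal C_k}(d_k+tv)$. Since $h_k$ is a convex combination of $f_k$ and $\phi_k$,

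$$-h_k(y)\ \ge\ -h_{k+1}(tv)-r_k(t)\ =\ ts_{k+1}-r_k(t).$$

If $k\ge1$, then $\|y\|\le2$, so the left side is at most $2s_k$. If $k=0$, it is at most $\Delta(\delta)$. Taking the supremum over $t$ gives

$$s_k\ge\omega_k(s_{k+1})\quad(1\le k<m),\qquad \Delta(\delta)\ge\omega_0(s_1). \tag{2.3}$$

The claim follows because each $\omega_k$ is nondecreasing and is positive on $(0,\infty)$.

Part (c). Let $z=\Pi_{\mathcal S}(x_\delta)$. The first inequality follows from $\phi(z)\ge\phi^*$ and $\phi(x_\delta)\ge\phi(z)+\eta^T(x_\delta-z)$. For the second, write

$$\Delta(\delta)=(\delta-\bar\delta)\big(\phi^*-\phi(x_\delta)\big)-\bar f_0(x_\delta)$$

and use $\bar f_0\ge0$ on $\mathcal C$. □

For a linear program over a polytope with $\phi=\|\cdot\|^2$, the formula of [10] says that the least ratio is attained by a chain of length one directed at a vertex. Part (a) supplies an attained formula for general convex programs.

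When the regularization is inexact, we call the length of a shortest chain of ratio zero the *depth* of $x^*$. The depth determines a power of $\delta$ once the remainders are of power type.

Let $1<\alpha\le2$. A finite convex function has *order* $\alpha$ if every function $g$ obtained from it by zero or more operations $g\mapsto g'(u;\cdot)$ satisfies, at each point $u$,

$$g(u+v)\le g(u)+g'(u;v)+O(\|v\|^\alpha)\qquad\text{as }v\to0. \tag{2.4}$$

A closed convex set has *order* $\alpha$ if every set $\mathcal D$ obtained from it by zero or more operations $\mathcal D\mapsto T_{\mathcal D}(u)$ satisfies, at each $u\in\mathcal D$,

$$\operatorname{dist}(u+v,\mathcal D)=O(\|v\|^\alpha)\qquad\text{as }v\to0\text{ in }T_{\mathcal D}(u). \tag{2.5}$$

The constants may depend on $g$, $\mathcal D$, and $u$. Examples are given in §2.1.

COROLLARY 2.2. *Suppose that $f$ and $\mathcal C$ have order $\alpha$ and that $(\mathrm P^\phi)$ has no Lagrange multiplier. Let $m\le n$ be the depth of $x^*\in\mathcal S^\phi$. If $m\ge2$, suppose also that $\phi$ has order $\alpha$. Put $\beta=\alpha/(\alpha-1)$ and $N=\beta^m$.*

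(a) *There is $c>0$ such that, for all small $\delta>0$ and all $x_\delta\in\mathcal S_\delta$,*

$$\Delta(\delta)\ge c\delta^N,\qquad \phi^*-\phi(x_\delta)\ge c\delta^{N-1},$$

$$\operatorname{dist}(x_\delta,\mathcal S)\ge c\delta^{N-1},\qquad\|x_\delta-x^*\|\ge c\delta^{N/\alpha}.$$

(b) *For every choice of the solutions $x_\delta$, $\ \limsup_{\delta\downarrow0}\,(f(x_\delta)-p^*)/\delta^N>0$.*

*Proof.* Here $\bar\delta=0$. Fix a chain of length $m$ and ratio zero. The constant $c>0$ may change from line to line.

Part (a). Suppose first that $m=1$, and let $y=\Pi_{\mathcal C}(x^*+td_1)$. For some $M>0$ and all small $t>0$, we have $f_0(y)\le Mt^\alpha$ and $\phi_0(y)\le-at/2$. Thus $\Delta(\delta)\ge\delta at/2-Mt^\alpha$. Choosing $t=(\delta a/(4M))^{\beta-1}$ gives $\Delta(\delta)\ge c\delta^\beta$.

If $m\ge2$, then (2.4), (2.5), and local Lipschitz continuity give $r_k(t)\le Mt^\alpha$ for small $t$. Choosing $t=(s/(2M))^{\beta-1}$ shows that $\omega_k(s)\ge cs^\beta$ for small $s$. Theorem 2.1(b) now gives $\Delta(\delta)\ge c\delta^N$.

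In both cases, the second and third bounds follow from Theorem 2.1(c). The subgradients $\eta$ are bounded because the points $x_\delta$ are.

If $m=1$, the fourth bound follows from the third, since $\beta/\alpha=\beta-1$. Let $m\ge2$. By convexity,

$$\Delta(\delta)\le-(f_1+\delta\phi_1)(x_\delta-x^*)\le(1+\delta)\,s_1\|x_\delta-x^*\|.$$

Since $f_1\ge0$ on $\mathcal C_1$, we have $s_1\to0$ as $\delta\to0$. Hence (2.3) gives $\Delta(\delta)\ge cs_1^\beta$ and $s_1\ge c\delta^{\beta^{m-1}}$. It follows that $\|x_\delta-x^*\|\ge cs_1^{\beta-1}\ge c\delta^{N/\alpha}$.

Part (b). Put $q(\delta)=\Delta(\delta)/\delta$. The points $x_\delta$ are bounded and satisfy $f_0(x_\delta)\le\delta(\phi^*-\phi(x_\delta))$, so their cluster points as $\delta\to0$ lie in $\mathcal S$. Since $0\le q(\delta)\le\phi^*-\phi(x_\delta)$, we obtain $q(\delta)\to0$. Using $x_\delta$ as a feasible point for $(\mathrm P_{\delta/2})$ gives

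$$q(\delta)-q(\delta/2)\le f_0(x_\delta)/\delta .$$

If $f_0(x_\delta)=o(\delta^N)$, then summing over $\delta,\delta/2,\delta/4,\dots$ yields $q(\delta)=o(\delta^{N-1})$. This contradicts part (a). □

When $f$, $\phi$, and $\mathcal C$ have order 2, part (b) and (1.1) prove (1.2).

**2.1. Data of order $\alpha$.** The next lemma shows that many common models have order 2. Among them are polyhedral functions, convex quadratics, sums of Euclidean norms, and the feasible sets of all linear, second-order cone, and semidefinite programs. The nuclear norm is also included, being a sum of largest eigenvalues of a symmetric dilation.

LEMMA 2.3.

(a) *The $\ell_\alpha$ norm has order $\alpha$, as does any convex function whose gradient is locally Hölder with exponent $\alpha-1$. The sum of the $j$ largest eigenvalues of a symmetric matrix has order $2$.*

(b) *Order $\alpha$ is preserved by nonnegative linear combinations, finite maxima, and composition with affine maps.*

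(c) *If $g$ has order $\alpha$, $\mathcal Q$ is a polyhedron, and $g(\hat x)<0$ for some $\hat x\in\mathcal Q$, then $\mathcal D=\{x\in\mathcal Q\mid g(x)\le0\}$ has order $\alpha$.*

(d) *Every nonempty set $\mathcal D=\{x\in\mathcal Q\mid M(x)\succeq0\}$, with $\mathcal Q$ an affine set and $M$ an affine map into the symmetric matrices, has order $2$.*

*Proof.*

Part (a). A Hölder gradient gives (2.4), and the derivative is then linear. The $\ell_\alpha$ norm has such a gradient away from the origin, and it is its own derivative at the origin.

For eigenvalues we use a standard expansion, which follows from the quadratic residual bounds in [16]. Let the columns of $U$ be an orthonormal basis of the eigenspace of $X$ for an eigenvalue $\lambda$. Then the corresponding eigenvalues of $X+V$ are

$$\lambda+\lambda_i(U^TVU)+O(\|V\|^2). \tag{2.6}$$

Consider the functions that are a linear function plus a sum of largest eigenvalues of a linear matrix map. By (2.6), each satisfies (2.4) with $\alpha=2$, and its derivatives have the same form.

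Part (b). Each operation preserves (2.4). The derivative of the result is obtained by an operation of the same kind from derivatives of the constituents, which again have order $\alpha$. For a maximum, only the active functions are retained. The claim follows by induction on the number of differentiations.

Part (c). Move $\hat x$ slightly into $\operatorname{ri}\mathcal Q$. Replace $g$ by its maximum with those constraint functions of $\mathcal Q$ that do not vanish identically on $\mathcal Q$. We may then assume that $\mathcal Q$ is affine, with parallel subspace $\mathcal L$.

Let $u\in\mathcal D$. If $g(u)<0$, the tangent cone is $\mathcal L$, and (2.5) is trivial at this and all later levels. If $g(u)=0$, then [19, Theorem 23.7], applied within $\mathcal Q$, gives

$$T_{\mathcal D}(u)=\{v\in\mathcal L\mid g'(u;v)\le0\}. \tag{2.7}$$

This set has the same form as $\mathcal D$, with strictly feasible point $\hat x-u$. So it suffices to check (2.5) for $\mathcal D$. For small $v\in T_{\mathcal D}(u)$, put

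$$\theta=\max\{0,g(u+v)\}/|g(\hat x)|=O(\|v\|^\alpha).$$

By convexity, $(1-\theta)(u+v)+\theta\hat x\in\mathcal D$, which proves (2.5).

Part (d). Take $\hat x\in\operatorname{ri}\mathcal D$. The kernel of $M(\hat x)$ lies in that of $M(x)$ for all $x\in\mathcal D$, and hence for all $x\in\operatorname{aff}\mathcal D$. If $M(\hat x)=0$, then $\mathcal D$ is affine. Otherwise, let the columns of $W$ be an orthonormal basis of the range of $M(\hat x)$. Then

$$\mathcal D=\{x\in\operatorname{aff}\mathcal D\mid\lambda_{\max}(-W^TM(x)W)\le0\},$$

and the inequality is strict at $\hat x$. Parts (a)–(c) apply. □

## 3. Linearized selection.

For $x^*\in\mathcal S^\phi$, consider the problem

$$(\mathrm L)\qquad\text{minimize}\quad\phi(x)\quad\text{subject to}\quad x-x^*\in T_{\mathcal C}(x^*),\quad f'(x^*;x-x^*)\le0 .$$

The point $x^*$ fails to solve (L) precisely when there is a chain of length one and ratio zero. So exactness implies that $x^*$ solves (L). We call the linearization *decisive* at $x^*$ if the converse holds too, that is, if either the regularization is exact or $x^*$ has depth one. It is not decisive in the example of §2.

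Part (a) below is the classical polyhedral situation, essentially that of [9, Theorem 3.2]. Part (b) is in the spirit of generic nondegeneracy results such as [6]. Its proof uses a theorem of Caravenna and Daneri [3]. For a finite convex function $w$ on $\mathbb R^n$, consider the faces

$$F_x=\{v\mid w\text{ is differentiable at }v\text{ and }\nabla w(v)=x\}.$$

Their theorem states that Lebesgue measure disintegrates over these faces into conditional measures equivalent to Hausdorff measure $\mathcal H^{\dim F_x}$ on $F_x$. In particular, a Borel set $B$ is Lebesgue null if $\mathcal H^{\dim F_x}(B\cap F_x)=0$ for every nonempty face.

THEOREM 3.1.

(a) *If $f'(x^*;\cdot)$ and $T_{\mathcal C}(x^*)$ are polyhedral, then the linearization is decisive at $x^*$.*

(b) *Let $f$, $\phi$, and $\mathcal C$ be arbitrary, and put $\phi^v(x)=\phi(x)-v^Tx$. For almost every $v$ such that $\phi^v$ satisfies Assumption 1.1, the selection problem for $\phi^v$ has a unique solution, and the linearization is decisive there.*

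(c) *Suppose that the linearization is decisive at some $x^*\in\mathcal S^\phi$, and that $f$ and $\mathcal C$ have order $\alpha$. Then either the regularization is exact, or there is $c>0$ such that $\operatorname{dist}(x_\delta,\mathcal S)\ge c\delta^{1/(\alpha-1)}$ for all small $\delta>0$ and all $x_\delta\in\mathcal S_\delta$.*

*Proof.* For $x\in\mathcal S$, let $D(x)=\partial\phi(x)+\mathbb R_+\partial f(x)+N_{\mathcal C}(x)$. Suppose that the linearization is not decisive at $x^*$. Then $\bar\delta=0$, so $D(x^*)$ is the set $D_1$ in the proof of Theorem 2.1, and it does not contain $0$. Since $x^*$ solves (L), the support function (2.2) is nonnegative. Hence

$$0\in\operatorname{cl}D(x^*)\setminus D(x^*). \tag{3.1}$$

Part (a). Here $D(x^*)$ is the sum of a compact set and a polyhedral cone. It is closed, so (3.1) is impossible.

Part (b). For each integer $\rho>\operatorname{dist}(0,\mathcal S)$, define the finite convex function

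$$w(v)=\max\{v^Tx-\phi(x)\mid x\in\mathcal S,\ \|x\|\le\rho\}.$$

The set of maximizers is $\partial w(v)$. If $\phi^v$ satisfies Assumption 1.1, then for large $\rho$ this is the solution set of its selection problem. The set $\Omega$ on which $w$ is differentiable is Borel and has full measure, and $\nabla w$ is continuous on it [19, Theorem 25.5]. Tilting $\phi$ replaces $D(x)$ by $D(x)-v$. By (3.1), it therefore suffices to show, for each $\rho$, that

$$B=\{v\in\Omega\mid v\in\operatorname{cl}D(\nabla w(v))\setminus D(\nabla w(v))\}$$

is null.

First, $B$ is Borel. For each integer $j\ge1$, the map $D^j(x)=\partial\phi(x)+[0,j]\,\partial f(x)+N_{\mathcal C}(x)$ has a closed graph, because the two subdifferentials are locally bounded. Thus $\varepsilon_j(v)=\operatorname{dist}(v,D^j(\nabla w(v)))$ is lower semicontinuous on $\Omega$. The set $B$ consists of the points at which every $\varepsilon_j$ is positive and $\inf_j\varepsilon_j=0$.

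Next, fix a nonempty face $F_x$, and let $G=\{v\mid x\in\partial w(v)\}$. This convex set contains $F_x$. It also contains $D(x)$, since $\partial f(x)$ and $N_{\mathcal C}(x)$ lie in $N_{\mathcal S}(x)$.

The function $w$ is affine on $G$. A subgradient of $w$ at a point of $\operatorname{ri}G$ is therefore a subgradient at every point of $G$. Since $G$ contains a point of $F_x$, this subgradient must be $x$. Hence $\operatorname{ri}G\subseteq F_x$, and

$$\dim F_x=\dim G\ge\dim D(x).$$

The set $B\cap F_x$ lies in the relative boundary of the convex set $D(x)$, so it is $\mathcal H^{\dim F_x}$-null. By [3], $B$ is null.

Part (c). Apply Corollary 2.2 with $m=1$. □

Suppose, in part (c), that $\alpha=2$ and that $f-p^*\ge\tau\operatorname{dist}(\cdot,\mathcal S)^2$ on each bounded subset of $\mathcal C$, with $\tau>0$ depending on the subset. As in [9, Theorem 5.1],

$$\tau\operatorname{dist}(x_\delta,\mathcal S)^2\le\delta\big(\phi^*-\phi(x_\delta)\big)\le\delta\|\eta\|\operatorname{dist}(x_\delta,\mathcal S).$$

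The upper and lower bounds then match:

$$\text{either the regularization is exact, or }\operatorname{dist}(x_\delta,\mathcal S)=\Theta(\delta). \tag{3.2}$$

For Tikhonov regularization, tilting only moves the center. So for $f$ and $\mathcal C$ of order 2 with quadratic growth, (3.2) holds with $\phi(x)=\frac12\|x-v\|^2$ for almost every $v$.

## 4. Semidefinite programs.

For semidefinite programs, the depth can be bounded by ranks. Let $f$ be linear on the space $\mathbb S^r$ of symmetric $r\times r$ matrices, and let

$$\mathcal C=\{X\in\mathbb S^r\mid\mathcal AX=b,\ X\succeq0\}.$$

Suppose that $Z\succeq0$ is a complementary dual solution, so that $f(X)-p^*=\langle Z,X\rangle$ whenever $\mathcal AX=b$. The *strict complementarity defect* of $X^*\in\mathcal S^\phi$ is

$$\kappa=r-\operatorname{rank}X^*-\operatorname{rank}Z\ \ge0 .$$

Strict feasibility is not assumed.

THEOREM 4.1. *Suppose that $\kappa=0$, or that $\phi$ is the sum of a polyhedral convex function and a convex function with locally Lipschitz gradient. If the regularization is inexact, then $X^*$ has depth at most $\kappa+1$, and the conclusions of Corollary 2.2 hold with $\alpha=2$ and $N=2^{\kappa+1}$. In particular, the regularization is exact if and only if $f(X_\delta)-p^*=o(\delta^{2^{\kappa+1}})$.*

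*Proof.* Let $d_1,\dots,d_m$ be a shortest chain of ratio zero at $d_0=X^*$. Let $\mathcal L$ be the subspace parallel to $\operatorname{aff}\mathcal C$, and let $E_0$ be the range of a matrix in $\operatorname{ri}\mathcal C$. Every matrix in $\operatorname{aff}\mathcal C$ or in $\mathcal L$ has its range in $E_0$. Define

$$E_{k+1}=\{u\in E_k\mid u^Td_ku=0\}.$$

Starting from the representation in the proof of Lemma 2.3(d), and applying (2.6) and (2.7) inductively, we find that each $E_k$ is a subspace and

$$\mathcal C_k=\{V\in\mathcal L\mid u^TVu\ge0\text{ for all }u\in E_k\},\qquad 1\le k\le m .$$

Also, $\dim E_1=\dim E_0-\operatorname{rank}X^*$.

We first bound $\dim E_m$ from below. Let $P$ be the orthogonal projector onto $E_0$, and write $PZP=\sum_iz_iz_i^T$ with $z_i\in E_0$. For $0\le k<m$,

$$\sum_iz_i^Td_kz_i=\langle Z,d_k\rangle=f_k(d_k)=0 .$$

If every $z_i$ lies in $E_k$, then each term is nonnegative, and so every $z_i$ lies in $E_{k+1}$. By induction, they all lie in $E_m$. Therefore

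$$\dim E_m\ \ge\ \operatorname{rank}(PZP)\ \ge\ \dim E_0-(r-\operatorname{rank}Z)\ =\ \dim E_1-\kappa. \tag{4.1}$$

Now suppose that $E_{k+1}=E_k$ for some $1\le k<m$. Then $\pm d_k\in\mathcal C_k$, so $\mathcal C_{k+1}=\mathcal C_k=\mathcal C_k+\mathbb Rd_k$. For small $t>0$, the nonzero matrix $d=d_k+td_{k+1}$ lies in $\mathcal C_k$. Because $f$ is linear, $f_k(d)=0$.

If $k=m-1$, then $\phi_k(d)=t\phi_m(d_m)+o(t)<0$. Replacing $d_{m-1},d_m$ by $d/\|d\|$ gives a shorter chain of ratio zero, a contradiction. When $\kappa=0$, (4.1) forces $E_1=\dots=E_m$, so this already proves that $m=1$.

If $\kappa>0$ and $k<m-1$, we use the assumption on $\phi$. It makes $\phi_k$ polyhedral, so $\phi_k(d_k+v)=\phi_{k+1}(v)$ for all small $v$. By positive homogeneity,

$$\phi_k(d)=0,\qquad\phi_k'(d;\cdot)=\phi_{k+2},\qquad T_{\mathcal C_k}(d)=\mathcal C_{k+2}.$$

Replacing $d_k,d_{k+1}$ by $d/\|d\|$ again shortens the chain.

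Thus $E_1\supsetneq\dots\supsetneq E_m$, and (4.1) gives $m\le\kappa+1$. The remaining assertions follow from Lemma 2.3, Corollary 2.2, and (1.1). □

Strict complementarity implies quadratic growth on bounded sets [21]. Hence, when $\kappa=0$, the dichotomy (3.2) holds for every convex $\phi$ satisfying Assumption 1.1.

## 5. Discussion.

The results transfer to exact penalization through the correspondence in [9, §4]. For constraints $g_i(x)\le0$ that are feasible in $\mathcal C$, take $f=\sum_i\max\{0,g_i\}$ and $\delta=1/\sigma$. The minimum of $\phi+\sigma f$ over $\mathcal C$ then falls short of $\phi^*$ by $\sigma\Delta(1/\sigma)$. Under Assumption 1.1, and for data of order 2, this shortfall is either zero for all large $\sigma$ or at least $c\sigma^{1-2^n}$ for all large $\sigma$.

The bounds have three limitations. Their constants depend on the instance, so they do not give a finite stopping test. The bound on $f(x_\delta)-p^*$ is an upper limit, although the other bounds hold at every small $\delta$. Finally, we show that the exponent for $\operatorname{dist}(x_\delta,\mathcal S)$ is attained only at depth one. The other four exponents in Corollary 2.2 are attained at every depth.

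## 6. Appendix.

We give three examples, which show that the exponents are optimal and that an assumption on the remainders is needed.

*Sharpness of Corollary 2.2.* Let $\mathcal C=\mathbb R^n$, $\phi(x)=|x_n-1|$, and

$$f(x)=\frac{|x_1|^\alpha}{\alpha}+\sum_{k=2}^n\big(\|(x_{k-1},x_k)\|_\alpha-x_{k-1}\big).$$

These data have order $\alpha$ by Lemma 2.3, and $\mathcal S=\{0\}$. For small $\delta>0$, define

$$a_n=\delta,\qquad a_{k-1}=1-(1-a_k^\beta)^{1/\beta}\quad(k=n,\dots,2).$$

Then $a_k=\Theta(\delta^{\beta^{n-k}})$, and $(1-a_{k-1},a_k)$ has unit $\ell_\beta$ norm. The inequalities of Young and Hölder give

$$\frac{|x_1|^\alpha}{\alpha}\ge a_1x_1-\frac{a_1^\beta}{\beta},\qquad \|(x_{k-1},x_k)\|_\alpha-x_{k-1}\ge a_kx_k-a_{k-1}x_{k-1}.$$

Summing, we obtain $f(x)\ge\delta x_n-a_1^\beta/\beta$. Equality holds precisely when

$$x_1=a_1^{\beta-1},\qquad x_k=x_{k-1}\Big(\frac{a_k}{1-a_{k-1}}\Big)^{\beta-1}\quad(k\ge2).$$

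This point has $x_n<1$ for small $\delta$. Since $\phi(x)\ge1-x_n$, with equality for $x_n\le1$, it is the unique solution $x_\delta$. With $N=\beta^n$, we conclude that

$$\Delta(\delta)=\Theta(\delta^N),\quad\phi^*-\phi(x_\delta)=\Theta(\delta^{N-1}),\quad\|x_\delta\|=\Theta(\delta^{N/\alpha}),\quad0<f(x_\delta)=O(\delta^N).$$

By Corollary 2.2, the depth is exactly $n$. So the length $n$ in Theorem 2.1(a) is also optimal.

*Sharpness of Theorem 4.1.* This example is a variant of Khachiyan's repeated-squaring system; see [18]. Let $r=2m$. Constrain $X\succeq0$ to be block diagonal, with blocks

$$\begin{pmatrix}x_{k-1}&x_k\\x_k&y_k\end{pmatrix},\quad k=1,\dots,m,\qquad x_0=1 .$$

Take $f(X)=\sum_ky_k$ and $\phi(X)=|x_m-1|$. The only solution of (P) is $X^*=\operatorname{diag}(1,0,\dots,0)$. With $Z=\operatorname{diag}(0,1,\dots,0,1)$, the defect is $\kappa=m-1$.

Put $a_m=\delta$ and $a_{k-1}=a_k^2/4$. Evaluating the $k$th block as a quadratic form at $(a_k/2,-1)$ gives $y_k\ge a_kx_k-a_{k-1}x_{k-1}$. Hence $f(X)\ge\delta x_m-a_0$, with equality precisely when $x_k=a_kx_{k-1}/2$ and $y_k=a_kx_k/2$ for all $k$. For small $\delta$ and $N=2^{\kappa+1}$, it follows that

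$$\Delta(\delta)=4(\delta/4)^N,\qquad f(X_\delta)-p^*=4(N-1)(\delta/4)^N,\qquad\phi^*-\phi(X_\delta)=N(\delta/4)^{N-1}.$$

*Need for a remainder assumption.* Let $\theta$ be any continuous increasing bijection of $[0,\infty)$. Take $\mathcal C=\mathbb R$, $f(x)=\int_0^{|x|}\theta(t)\,dt$, and $\phi(x)=|x-1|$. For small $\delta$, the solution $x_\delta=\theta^{-1}(\delta)$ is positive, but it can tend to zero faster than any power of $\delta$. Thus no power bound holds for all convex programs, and the functions $\omega_k$ in Theorem 2.1(b) must depend on the data.
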